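\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Gen}{\mathcal L}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\sgn}{sgn}

\title{A randomized accelerated method for concave decomposable reverse em-problems and its application to classical secrecy capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi (arXiv:2403.09252) gave conditions under which the em map is invertible and iteration of its inverse solves the reverse em-problem to precision $\epsilon$ in $O(1/\epsilon)$ steps. Each step is a convex minimization involving all the data. We lower this cost for classical problems whose objective is a concave signed sum of mutual informations. This class contains the problem of maximizing, over the inputs of a channel, the divergence from any decomposable exponential family that satisfies Hayashi's Condition (B2). The main application concerns a degraded or, more generally, less noisy wire-tap channel with $n$ inputs and $N$ nonzero entries in its two marginal channels. A randomized algorithm finds its secrecy capacity within $\epsilon$, with high probability, in
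$\widetilde O(N+N^{3/4}n^{1/4}\epsilon^{-1/2})$
expected operations on real numbers. Only logarithmic factors are hidden, and no nondegeneracy of the channel is assumed. Thus $\epsilon^{-1}$ is replaced by $\epsilon^{-1/2}$, and the cost is nearly linear in $N$ when $\epsilon\ge\sqrt{n/N}$. Quantum systems are not covered.
\end{abstract}

\section{Introduction}
The reverse em-problem asks for the point of a mixture family that lies farthest from an exponential family. Toyota \cite{Toyota} studied it for the channel capacity and suggested running the em-algorithm backwards. Hayashi \cite{Hayashi} established this method for Bregman divergences. Under his Conditions (B1)--(B3), the em map has a unique inverse \cite[Theorem 4]{Hayashi}, and $t$ applications of the inverse leave an error $O(1/t)$ \cite[Theorem 2]{Hayashi}. For a channel or a degraded wire-tap channel with $n$ inputs, $\epsilon^{-1}\log n$ applications give precision $\epsilon$. The computational complexity of the method was left for future work.

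Suppose that the data consist of $N$ nonzero transition probabilities. Even if an application of the inverse is charged only one pass over the data, the above guarantee costs $N\epsilon^{-1}\log n$ operations. This is also the cost of the Arimoto--Blahut algorithm \cite{Arimoto,Blahut}. That algorithm has been extended to less noisy wire-tap channels \cite{Yasui} and to reverse em-problems \cite{Mixture}, and it is an instance of mirror descent \cite{HSF}. The smoothing method of \cite{Sutter} has the same dependence on $\epsilon$. Faster rates, such as those in \cite[Theorem 3]{Hayashi} and \cite{Nakagawa}, involve constants that depend on the channel. Cutting plane methods \cite{LSW} depend only logarithmically on $\epsilon$, but use about $n$ passes. To our knowledge, no published bound for the secrecy capacity is nearly linear in $N$, uniform over channels, and better than $1/\epsilon$ by a power of $\epsilon$.

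There are two obstacles. First, the objective has unbounded curvature near the boundary of the simplex. It is smooth relative to the entropy, but Aguirre and Ostrovskii \cite{AO} showed that, in high dimension, this property alone does not allow a deterministic first-order method to beat the rate $1/t$. Second, the wire-tap objective $I(X;Y)-I(X;Z)$ is concave only through cancellation between its two terms. The wire-tap channel is also the application in which the product condition (B5) of \cite{Hayashi} fails, so that the non-iterative method of that paper is unavailable.

In this paper, we treat every concave objective that is a signed sum of classical mutual informations plus a linear term. When the coefficients have bounded total size, Theorem \ref{T1} gives a randomized algorithm with expected cost
\begin{align}
\widetilde O\big(N+N^{3/4}n^{1/4}\epsilon^{-1/2}\big) \label{intro}
\end{align}
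in exact real arithmetic, where $\widetilde O$ hides logarithmic factors. In other words, once $t$ exceeds a polylogarithmic threshold, the work of $t$ passes gives, with high probability, the error
\begin{align*}
\widetilde O\Big(\sqrt{\frac nN}\,\frac1{t^2}\Big)\qquad\text{instead of}\qquad\frac{\log n}{t}.
\end{align*}
The maximizer may lie on the boundary and need not be unique. The result improves the guarantee of \cite[Theorems 2 and 4]{Hayashi} for both classical applications in that paper, and it extends to less noisy wire-tap channels and to decomposable exponential families satisfying (B2). It does not cover general Bregman systems or classical-quantum channels.

Our algorithm moves a natural parameter along the gradient, as the reverse em-algorithm does, but takes the gradient at the accumulated mixture of all earlier points. Every output weight of this mixture increases with time. Hence it can grow by a prescribed factor only a limited number of times, and a linear prediction of its logarithm seldom needs renewal. We correct the prediction without bias by sampling single entries of the channels. The variance of the correction is absorbed by an occasional averaging of natural parameters. Concavity is used only for the objective as a whole, so the signs of its terms do not matter. Remark \ref{credit} lists the earlier techniques on which this construction draws.

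Section \ref{S2} fixes the notation and an auxiliary Bregman divergence. Section \ref{S3} states the main theorem and describes the algorithm. Sections \ref{S4} and \ref{S5} treat decomposable families and the secrecy capacity. The estimates of precision and cost are proved in the appendices.

\section{Bregman divergence system}\label{S2}
\subsection{Classical system}
Let $\X=\{1,\ldots,n\}$ with $n\ge2$. A channel $W$ assigns to each $x\in\X$ a distribution $W_x$ on a finite set. We write $(W\cdot p)(y)=\sum_xp_xW_x(y)$, $(W\times p)(x,y)=p_xW_x(y)$, and
\begin{align*}
I(p,W)=H(W\cdot p)-\sum_xp_xH(W_x).
\end{align*}
Logarithms are natural unless a base is shown. A channel is given as the list of its nonzero entries, and outputs that never occur are discarded. An \emph{operation} is an arithmetic operation, a comparison, a square root, a logarithm or an exponential of real numbers, a memory access, or a draw from the uniform distribution on $[0,1]$.

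\subsection{A piecewise quadratic potential}
We shall solve certain differential equations exactly. For this purpose we replace the exponential function by a polygon. Let $\eta:\mathbb R\to(0,\infty)$ be affine between consecutive integers, with $\eta(j)=2^j$ at each integer $j$. It is increasing and convex, and
\begin{align}
\eta'\le\eta\ \text{ almost everywhere},\qquad \eta(\theta+1)=2\eta(\theta),\qquad
\eta(\theta)\le2^{\lceil\theta\rceil}\le2\eta(\theta). \label{eta}
\end{align}
Let $F$ be a primitive of $\eta$. Then $\theta$ is the natural parameter, $\eta(\theta)$ is the mixture parameter, and the Bregman divergence is
\begin{align*}
D^F(\theta^*\|\theta)=F(\theta)-F(\theta^*)-\eta(\theta^*)(\theta-\theta^*)
=\int_{\theta^*}^{\theta}\big(\eta(s)-\eta(\theta^*)\big)\,ds .
\end{align*}

\begin{lemma}\label{L1}
Let $z=\eta(\theta)$, $\bar z=\eta(\bar\theta)$, $\mu=(\theta+\bar\theta)/2$, and $|s|\le1$. For every $\theta^*$,
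\begin{align}
D^F(\theta^*\|\theta+s)&\le D^F(\theta^*\|\theta)+(z-\eta(\theta^*))s+zs^2, \label{taylor}\\
2D^F(\theta^*\|\mu)&\le D^F(\theta^*\|\theta)+D^F(\theta^*\|\bar\theta)-\frac{(z-\bar z)^2}{4(z+\bar z)}. \label{mid}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eta}, $\eta'\le2z$ on $[\theta-1,\theta+1]$, which gives \eqref{taylor}. Between $\theta$ and $\bar\theta$ we have $\eta'\le z+\bar z$. Taking $\eta$ as the variable of integration, we get
\begin{align*}
D^F(\mu\|\theta)+D^F(\mu\|\bar\theta)\ge\frac{(z-\eta(\mu))^2+(\bar z-\eta(\mu))^2}{2(z+\bar z)}\ge\frac{(z-\bar z)^2}{4(z+\bar z)}.
\end{align*}
The left side equals $F(\theta)+F(\bar\theta)-2F(\mu)$, and so does $D^F(\theta^*\|\theta)+D^F(\theta^*\|\bar\theta)-2D^F(\theta^*\|\mu)$.
\end{proof}

\section{Reverse em-problem}\label{S3}
\subsection{General formulation}\label{S31}
Let $W$ be a channel with positive entries, and let $\mathcal M$ be the mixture family of positive distributions $Q=W\times p$. Let $\mathcal E$ be an exponential family of positive distributions on the same set, and let $\Gamma$ be the $m$-projection onto $\mathcal E$. The reverse em-problem is to find the supremum of
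\begin{align}
J(p)=\min_{R\in\mathcal E}D(W\times p\|R)=D(Q\|\Gamma Q). \label{rem}
\end{align}
The convergence theorem of \cite{Hayashi} rests on the following assumption.
\begin{description}
\item[(B2)] $D(Q'\|Q)\le D(\Gamma Q'\|\Gamma Q)$ for all $Q,Q'\in\mathcal M$.
\end{description}

\begin{lemma}\label{L2}
Under (B2), the function \eqref{rem} is concave.
\end{lemma}
\begin{proof}
Put $j_x(p)=\sum_yW_x(y)\log\big(Q(x,y)/\Gamma Q(x,y)\big)$ and $Q'=W\times p'$. A direct calculation and the Pythagorean theorem \cite{AN} give
\begin{align}
D(Q'\|Q)+\sum_xp'_xj_x(p)=D(Q'\|\Gamma Q)=J(p')+D(\Gamma Q'\|\Gamma Q). \label{pyth}
\end{align}
By (B2), $J(p')\le\sum_xp'_xj_x(p)$, with equality for $p=p'$. Hence $J$ is a minimum of linear functions.
\end{proof}

Our algorithm applies to any function $J$ on the probability simplex over $\X$ with the following two properties. Sections \ref{S4} and \ref{S5} verify them in concrete cases.
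\begin{description}
\item[(G1)] There are given finitely many channels $W^{(j)}$ with input set $\X$, real numbers $\alpha_j$ that are not all zero, and $b\in\mathbb R^n$ such that
\begin{align*}
J(p)=\sum_j\alpha_jI(p,W^{(j)})+\sum_xb_xp_x .
\end{align*}
\item[(G2)] $J$ is concave.
\end{description}
The coefficients $\alpha_j$ may have either sign, and the channels may have zero entries. We denote by $N$ the total number of their nonzero entries, so that $N\ge n$. We put $A=\sum_j|\alpha_j|$ and $C=\max_pJ(p)$.

\subsection{Precision analysis}
Our main result is the following.

\begin{theorem}\label{T1}
Assume (G1) and (G2). Let $0<\epsilon\le A$, $0<\delta<1$, and $\Lambda=\log\big(N(A+\|b\|_\infty)/\epsilon\big)$. There is a randomized algorithm that returns a distribution $p$ and the value $J(p)$ such that $C-J(p)\le\epsilon$ with probability at least $1-\delta$. Its expected number of operations is
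\begin{align*}
O\Big(\big(N+N^{3/4}n^{1/4}\sqrt{A/\epsilon}\,\big)\,\Lambda^4\log\frac2\delta\Big),
\end{align*}
where the implied constant is absolute.
\end{theorem}

A sharper analysis of the reverse em-algorithm itself cannot give such a bound, as the next example shows.

\begin{example}
Minimizing the left side of \eqref{pyth} over $p'$ shows that the em map sends $p$ to the normalization of $(p_xe^{-j_x(p)})_x$. When $\mathcal E$ consists of the product distributions, $j_x(p)=D(W_x\|W\cdot p)$. Fix an integer $t\ge2$. Take $W_1=(r,1-r)$, $W_2=(1-r,r)$, and $W_3=(\frac12,\frac12)$, with $r$ chosen so that $D(W_1\|W_3)=1/t$. Then $C=1/t$. When $p_1=p_2$, we have $W\cdot p=W_3$, and the inverse em map multiplies $p_1$ and $p_2$ by $e^{1/t}$ before normalization. Starting from the uniform distribution, $t$ steps lead to $(e,e,1)/(2e+1)$. The error there is $1/((2e+1)t)$.
\end{example}

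\subsection{Conversion to a homogeneous problem}\label{S33}
Divide $J$ by $A$ and add a constant to all $b_x$. In the rest of Section \ref{S3} and in the appendices we may thus assume
\begin{align}
\sum_j|\alpha_j|=1,\qquad\max_xb_x=0. \label{norm}
\end{align}
Since $J$ equals $b_x$ at the point mass on $x$, we have $0\le C\le\log n$. For a parameter $a\ge4$ put
\begin{align}
c=\log(na),\qquad L=\big\lceil\log_2\big(n^2a^2(c+\|b\|_\infty)\big)\big\rceil\ge6,\qquad\beta=2^{-L}. \label{par1}
\end{align}

To remove the normalization of $p$, we add an input $0$ and write $\X_0=\X\cup\{0\}$. For a nonnegative vector $P$ indexed by $\X_0$, let $|P|=\sum_{x\in\X}P_x$, which omits $P_0$. Let $J(P)$ be the extension of $J$ that is homogeneous of degree one in $(P_x)_{x\in\X}$. With $\phi(s)=s\log s$, define
\begin{align}
f(P)=c|P|-J(P)+\phi(|P|)+\phi(P_0)-\phi(|P|+P_0). \label{f}
\end{align}
The last three terms are the homogeneous extension of the negative binary entropy. By (G2), $f$ is convex and homogeneous of degree one. Hence it is subadditive, and Euler's identity gives
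\begin{align}
\langle\nabla f(P),u\rangle\le f(u)\qquad(P>0,\ u\ge0). \label{euler}
\end{align}

Let $\Y$ be the disjoint union of the output sets of all $W^{(j)}$ and two further symbols $\bullet$ and $\circ$. We define a matrix $V$ on $\X_0\times\Y$ and coefficients $\alpha_y$ as follows, where $x\in\X$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$y$ & $V_{xy}$ & $V_{0y}$ & $\alpha_y$\\\hline
output of $W^{(j)}$ & $W^{(j)}_x(y)$ & $0$ & $\alpha_j$\\\hline
$\bullet$ & $1$ & $0$ & $1-\sum_j\alpha_j$\\\hline
$\circ$ & $1$ & $1$ & $-1$\\\hline
\end{tabular}
\end{center}
The matrix $V$ has at most $4N$ nonzero entries. For $x\in\X$,
\begin{align}
\sum_y\alpha_yV_{xy}=0,\qquad\sum_y|\alpha_y|V_{xy}\le4. \label{rows}
\end{align}
Write $q_y=(V\cdot P)_y=\sum_{x\in\X_0}V_{xy}P_x$ and $h_x=c-b_x+\sum_j\alpha_jH(W^{(j)}_x)$. Then
$f(P)=\sum_y\alpha_y\phi(q_y)+\phi(P_0)+\sum_{x\in\X}h_xP_x$, and so
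\begin{align}
g_x:=\frac{\partial f}{\partial P_x}=h_x+\sum_y\alpha_yV_{xy}\log q_y\qquad(x\in\X). \label{grad}
\end{align}

\subsection{Algorithm based on sampling}\label{S34}
The algorithm is a random version of the flow $\dot P_x=\eta(\theta_x)$, $\dot\theta_x=-ag_x$ on the time interval $[0,1]$. It uses the rates
\begin{align}
S=\max\{1,\ a^{1/2}(n/N)^{1/4}\},\qquad K=1100\,a^{1/2}(N/n)^{3/4}, \label{par2}
\end{align}
which satisfy
\begin{align}
KS\ge1100\,a,\qquad KS^3\ge1100\,a^2. \label{KS}
\end{align}
Its variables are listed in Table \ref{tab}. The additional input has $\theta_0=\bar\theta_0=0$ throughout, so that $z_0=\bar z_0=1$.

\begin{table}[ht]
\centering
\caption{Variables of the algorithm}\label{tab}
\begin{tabular}{|c|l|}\hline
$P_x$ & accumulated weight of $x\in\X_0$\\\hline
$\theta_x,\ \bar\theta_x$ & natural parameter and its stored value, both in $[-L,0]$\\\hline
$z_x,\ \bar z_x,\ \hat z_x$ & $\eta(\theta_x)$, $\eta(\bar\theta_x)$, and $2^{\lceil\theta_x\rceil}$\\\hline
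$t_x,\ \nu_x$ & time of the last refresh of $x\in\X_0$, and $P_x$ at that time\\\hline
$\tau_y,\ w_y$ & time of the last refresh of $y\in\Y$, and $q_y$ at that time\\\hline
\end{tabular}
\end{table}

To \emph{refresh} $x$ at time $t$ means to set $(t_x,\nu_x)=(t,P_x)$. To refresh $y$ means to set $(\tau_y,w_y)=(t,q_y)$. From these records we form predictions of $P_x$, $\log q_y$, and $g_x$:
\begin{align*}
\tilde P_x=\nu_x+(t-t_x)\bar z_x,\qquad
\tilde r_y=\log w_y+(t-\tau_y)\frac{(V\cdot\bar z)_y}{w_y},\qquad
\tilde g_x=h_x+\sum_y\alpha_yV_{xy}\tilde r_y .
\end{align*}
Algorithm \ref{A1} estimates $g_x-\tilde g_x$, and Algorithm \ref{A2} is the main procedure. Although the latter is described in continuous time, it is carried out exactly with finitely many operations, as Appendix \ref{AppB} shows.

\begin{algorithm}[ht]
\caption{Random correction $\zeta_x$ for an input $x\in\X$}\label{A1}
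\begin{enumerate}
\item Draw $y$ with probability $|\alpha_y|V_{xy}/4$. With the remaining probability, return $\zeta_x=0$.
\item Draw $\sigma$ uniformly from $[0,1]$, and let $P^\sigma=(1-\sigma)\tilde P+\sigma P$.
\item Draw $x'\in\X_0$ with probability $V_{x'y}P^\sigma_{x'}/(V\cdot P^\sigma)_y$, and let $\gamma=(P_{x'}-\tilde P_{x'})/P^\sigma_{x'}$.
\item Return $\zeta_x=4\sgn(\alpha_y)\big(\gamma+\log(V\cdot\tilde P)_y-\tilde r_y\big)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Accelerated algorithm under Conditions (G1) and (G2)}\label{A2}
At $t=0$, set $P_x=\beta$ for $x\in\X_0$ and $\theta_x=\bar\theta_x=-L$ for $x\in\X$, and refresh all inputs and outputs. Apply the following rules until $t=1$.
\begin{description}
\item[Flow.] $\dot P=z$. For $x\in\X$, $\dot\theta_x=-a\tilde g_x$, except that $\theta_x$ rests at an endpoint of $[-L,0]$ while this velocity points outwards.
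\item[Correction.] For each $x\in\X$, at rate $\rho_x=K(1+\hat z_x/\nu_x)$, draw $\zeta_x$ by Algorithm \ref{A1} and replace $\theta_x$ by the point of $[-L,0]$ nearest to $\theta_x-a\zeta_x/\rho_x$.
\item[Input refresh.] Refresh $x\in\X_0$ when $\int_{t_x}^t(\hat z_x+\bar z_x+\nu_x)\,ds$ reaches $\nu_x/S$.
\item[Output refresh.] Refresh $y$ as soon as $(V\cdot\nu)_y\ge(1+1/S)w_y$ or $(t-\tau_y)\big((V\cdot\bar z)_y+w_y\big)=w_y/S$.
\item[Averaging.] At rate $S$, replace both $\theta$ and $\bar\theta$ by $(\theta+\bar\theta)/2$, and refresh all inputs and outputs.
\end{description}
Return the distribution $p=(P_x/|P|)_{x\in\X}$.
\end{algorithm}

The two refresh rules keep the predictions accurate however quickly the weights grow.

\begin{lemma}\label{L3}
At every time $t$, after the refreshes due at $t$ have been made, we have $t-t_x\le1/S$, $t-\tau_y\le1/S$, and
\begin{gather}
\int_{t_x}^t(z_x+\bar z_x)\,ds\le\frac{\nu_x}S,\qquad
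\nu_x\le P_x,\tilde P_x\le\Big(1+\frac1S\Big)\nu_x, \label{inv1}\\
\int_{\tau_y}^t(V\cdot\bar z)_y\,ds\le\frac{w_y}S,\qquad
\int_{\tau_y}^t(V\cdot z)_y\,ds=q_y-w_y\le\frac{3w_y}S,\qquad(V\cdot\nu)_y\le2w_y. \label{inv2}
\end{gather}
\end{lemma}
\begin{proof}
The vector $\bar z$ is constant on $[t_x,t]$ and on $[\tau_y,t]$, because an averaging refreshes everything. The bounds on the times, \eqref{inv1}, and the first inequality in \eqref{inv2} follow from the refresh rules and $z_x\le\hat z_x$. The output rule ensures $(V\cdot\nu)_y<(1+1/S)w_y$; just after a refresh of $y$ this holds because $\nu\le P$. Hence $q_y\le(1+1/S)^2w_y\le(1+3/S)w_y$.
\end{proof}

The next two theorems assume (G1), (G2), the normalization \eqref{norm}, and $a\ge4$. They are proved in Appendices \ref{AppA} and \ref{AppB}.

\begin{theorem}\label{T2}
The output of Algorithm \ref{A2} satisfies $\E\big[1-e^{J(p)-C}\big]\le5L/a$.
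\end{theorem}

\begin{theorem}\label{T3}
Algorithm \ref{A2} can be carried out exactly with an expected number
$O\big((N+a^{1/2}N^{3/4}n^{1/4})L^2\log N\big)$ of operations.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T1}]
After the normalization, the required precision is $\epsilon'=\epsilon/A\le1$. Take $a=c_0\Lambda/\epsilon'$. By \eqref{par1}, $L=O(\Lambda+\log c_0)$, so a sufficiently large absolute constant $c_0$ gives $a\ge20L/\epsilon'$. Since $1-e^{-\epsilon'}\ge\epsilon'/2$, Theorem \ref{T2} and Markov's inequality show that $C-J(p)>\epsilon'$ with probability at most $1/2$. Run the algorithm $\lceil\log_2(1/\delta)\rceil$ times independently, evaluate $J$ at each output with $O(N)$ operations, and keep the best. Theorem \ref{T3} bounds the cost.
\end{proof}

\begin{remark}\label{credit}
The underlying flow is a form of the continuous-time accelerated mirror descent of Krichene, Bayen, and Bartlett \cite{KBB}. Poisson clocks were used to obtain exactly implementable accelerated methods by Even et al.\ \cite{Even}. Variance reduction by sampling single matrix entries was developed for bilinear problems by Carmon, Jin, Sidford, and Tian \cite{CJST}. Our averaging step is related to the randomly renewed anchor of Alacaoglu and Malitsky \cite{AM}. Lazy updating of monotone quantities is familiar from packing and covering programs \cite{Young}. The exponent $3/4$ is the one known for convex sums of nonconvex functions with Lipschitz gradients \cite{SS,AZ}. What we add is the combination of local refresh rules and an unbiased correction whose variance obeys \eqref{var} below. This estimate needs no Lipschitz constant and no sign condition.
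\end{remark}

\section{Decomposable exponential families}\label{S4}
\subsection{Problem setting}
In the setting of Section \ref{S31}, suppose that the output of $W$ consists of several random variables, each with at least two values. Let $N_W$ be the number of entries of $W$. Consider sets $\mathcal C_1,\ldots,\mathcal C_k$ of variables that together cover the input and all output variables. Assume that, for each $i\ge2$, the set $\mathcal S_i=\mathcal C_i\cap(\mathcal C_1\cup\dots\cup\mathcal C_{i-1})$ is contained in one of $\mathcal C_1,\ldots,\mathcal C_{i-1}$. The positive distributions that factor into functions of the $\mathcal C_i$ form a \emph{decomposable} exponential family $\mathcal E$.

Both classical examples of \cite{Hayashi} have $k=2$. The sets $\{X\},\{Y\}$ give the channel capacity. The sets $\{X,Z\},\{Z,Y\}$ give the maximum of $I(X;Y|Z)$.

\subsection{Check of Conditions (G1) and (G2)}
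The $m$-projection onto a decomposable family is $\Gamma Q=\prod_{i\ge1}Q_{\mathcal C_i}/\prod_{i\ge2}Q_{\mathcal S_i}$, where subscripts denote marginals \cite[Chapter 4]{Lauritzen}. Therefore
\begin{align*}
J(p)=\sum_{i=1}^kH(Q_{\mathcal C_i})-\sum_{i=2}^kH(Q_{\mathcal S_i})-H(Q),\qquad Q=W\times p .
\end{align*}
This formula extends $J$ continuously to the closed simplex. Each of its $2k$ distributions has the form $W^{(j)}\cdot p$, where $W^{(j)}$ has at most $N_W$ nonzero entries. Its entropy is $I(p,W^{(j)})+\sum_xp_xH(W^{(j)}_x)$. Thus (G1) holds with $A=2k$, $N\le2kN_W$, and $\|b\|_\infty\le2k\log N_W$. These data are computed in $O(kN_W\log N_W)$ operations. Lemma \ref{L2} derives (G2) from (B2), and we obtain the following.

\begin{corollary}\label{C1}
Let $\mathcal E$ be decomposable, and assume (B2). For $0<\epsilon\le1$, the reverse em-problem \eqref{rem} can be solved to precision $\epsilon$, with probability at least $1-\delta$, in an expected number
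\begin{align*}
O\Big(\big(kN_W+k^{5/4}N_W^{3/4}n^{1/4}\epsilon^{-1/2}\big)\log^4\frac{kN_W}\epsilon\,\log\frac2\delta\Big)
\end{align*}
of operations.
\end{corollary}

\section{Classical secrecy capacity}\label{S5}
\subsection{Problem setting}
Let $W_Y$ and $W_Z$ be the channels to the receiver and to the eavesdropper. The wire-tap channel is \emph{less noisy} if $I(U;Y)\ge I(U;Z)$ for every Markov chain $U-X-(Y,Z)$. By data processing, every degraded wire-tap channel is less noisy. The secrecy capacity of a less noisy wire-tap channel is the maximum of
\begin{align}
J(p)=I(p,W_Y)-I(p,W_Z); \label{wt}
\end{align}
see \cite{Wyner,CK}. We work with \eqref{wt} directly, so that only the two marginal channels are needed.

\subsection{Check of Conditions (G1) and (G2)}
Condition (G1) holds with $A=2$ and $b=0$. Condition (G2) is equivalent to the less noisy property, as van Dijk \cite{vanDijk} showed. The direction we need is short. If $U$ has distribution $\pi$ and $X$ has distribution $p^i$ given $U=i$, the chain rule gives
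\begin{align*}
J\Big(\sum_i\pi_ip^i\Big)-\sum_i\pi_iJ(p^i)=I(U;Y)-I(U;Z)\ge0 .
\end{align*}

\begin{corollary}\label{C2}
Consider a less noisy wire-tap channel with $n\ge2$ inputs, and let $W_Y$ and $W_Z$ have $N$ nonzero entries in total. For $0<\epsilon\le1$, an input distribution whose rate \eqref{wt} is within $\epsilon$ of the secrecy capacity can be found, with probability at least $1-\delta$, in an expected number
\begin{align*}
O\Big(\big(N+N^{3/4}n^{1/4}\epsilon^{-1/2}\big)\log^4\frac N\epsilon\,\log\frac2\delta\Big)
\end{align*}
of operations.
\end{corollary}

For dense channels with $m$ output letters in total, this is $\widetilde O(nm+nm^{3/4}\epsilon^{-1/2})$, compared with $nm\epsilon^{-1}\log n$ for $\epsilon^{-1}\log n$ passes. The cost is $\widetilde O(nm)$ for every $\epsilon\ge m^{-1/2}$. A constant $Z$ gives the ordinary channel capacity.

\section{Conclusion}
For concave signed sums of classical mutual informations, we have replaced $O(\epsilon^{-1}\log n)$ inversions of the em map by a randomized computation with the cost \eqref{intro}. The result covers decomposable reverse em-problems under (B2) and all less noisy wire-tap channels.

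The bounds count exact real operations. We have not studied rounding errors or practical performance, and the constants and logarithmic factors are not optimized. The proof uses an explicit formula for the $m$-projection and treats each output letter separately. Exponential families that are not decomposable, and quantum systems, therefore need further ideas.

\appendix
\section{Proof of Theorem \ref{T2}}\label{AppA}
\noindent\textbf{(Step 0)} Throughout the algorithm, $\beta\le z_x\le1$ and $\beta\le P_x\le1+\beta$. Hence all rates are bounded. The time limits in the refresh rules are bounded below by a positive constant, and $(V\cdot\nu)_y$ changes only when an input is refreshed. Thus there are almost surely finitely many jumps and refreshes. For a $C^1$ function $\Phi$ of $(P,\theta,\bar\theta)$, let $\Gen\Phi$ be its derivative along the flow plus the sum, over the corrections and the averaging, of the rate times the mean increment of $\Phi$. Refreshes do not change $\Phi$. Dynkin's formula \cite{Davis} states that
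\begin{align}
\E\,\Phi|_{t=1}-\Phi|_{t=0}=\E\int_0^1\Gen\Phi\,dt. \label{dynkin}
\end{align}
Continuity in $\bar\theta$ suffices here, since $\bar\theta$ is constant along the flow. We use the notation
\begin{align*}
\chi_x=\frac{(z_x-\bar z_x)^2}{z_x+\bar z_x},\quad\chi=\sum_{x\in\X}\chi_x,\quad
\xi_x=P_x-\tilde P_x=\int_{t_x}^t(z_x-\bar z_x)\,ds,\quad
\kappa_y=\int_{\tau_y}^t(V\cdot(z-\bar z))_y\,ds .
\end{align*}
Note that $\chi_0=\xi_0=0$. The symbol $\E_t$ denotes the mean over the draws of Algorithm \ref{A1} in the current state.

\medskip\noindent\textbf{(Step 1)} We show that
\begin{gather}
\E_t\zeta_x=g_x-\tilde g_x,\qquad|\zeta_x|\le\frac{20}S, \label{unb}\\
\sum_{x\in\X}\nu_x\E_t\zeta_x^2\le16\sum_{x\in\X}\frac{\xi_x^2}{\nu_x}+16\sum_y|\alpha_y|\frac{\kappa_y^2}{w_y}+\frac{8|P|}{S^4}. \label{second}
\end{gather}
Given $y$, the variable $\gamma$ has the mean
\begin{align*}
\E_t[\gamma\mid y]=\int_0^1\frac{(V\cdot(P-\tilde P))_y}{(V\cdot P^\sigma)_y}\,d\sigma=\log q_y-\log(V\cdot\tilde P)_y .
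\end{align*}
Therefore
\begin{align}
\zeta_x=4\sgn(\alpha_y)\big(\gamma-\E_t[\gamma\mid y]+\log q_y-\tilde r_y\big), \label{split}
\end{align}
and \eqref{grad} gives the mean in \eqref{unb}. By \eqref{inv1}, $P^\sigma\ge\nu$ and $|\xi_{x'}|\le\nu_{x'}/S$. Hence
\begin{align}
|\gamma|\le\frac1S,\qquad\E_t[\gamma^2\mid y]\le\frac1{(V\cdot\nu)_y}\sum_{x'\in\X}V_{x'y}\frac{\xi_{x'}^2}{\nu_{x'}}. \label{gam}
\end{align}
Next, put $\Delta=(t-\tau_y)(V\cdot\bar z)_y/w_y$ and $\Delta'=q_y/w_y-1$. By \eqref{inv2}, $0\le\Delta\le1/S$ and $0\le\Delta'\le3/S$. Also $\Delta'-\Delta=\kappa_y/w_y$ and $\log q_y-\tilde r_y=\log(1+\Delta')-\Delta$. Since $|\log(1+\Delta)-\Delta|\le\Delta^2/2$, we obtain
\begin{align}
|\log q_y-\tilde r_y|\le\min\Big\{\frac3S,\ \frac{|\kappa_y|}{w_y}+\frac1{2S^2}\Big\}. \label{pred}
\end{align}
Now \eqref{split} gives $|\zeta_x|\le4(2/S+3/S)$ and
\begin{align*}
\E_t\zeta_x^2\le4\sum_y|\alpha_y|V_{xy}\Big(\E_t[\gamma^2\mid y]+\frac{2\kappa_y^2}{w_y^2}+\frac1{2S^4}\Big).
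\end{align*}
Multiply by $\nu_x$ and sum over $x\in\X$. For the first term use \eqref{gam} and \eqref{rows}. For the second use $(V\cdot\nu)_y\le2w_y$. For the third use \eqref{rows} and $\nu\le P$. This proves \eqref{second}.

\medskip\noindent\textbf{(Step 2)} We show that every sample path satisfies
\begin{align}
\int_0^1\sum_{x\in\X}\nu_x\E_t\zeta_x^2\,dt\le\frac{272}{S^2}\int_0^1\chi\,dt+\frac{8|P(1)|}{S^4}. \label{var}
\end{align}
The Cauchy--Schwarz inequality and Lemma \ref{L3} give
\begin{align*}
\xi_x^2&\le\int_{t_x}^t(z_x+\bar z_x)\,ds\int_{t_x}^t\chi_x\,ds\le\frac{\nu_x}S\int_{t_x}^t\chi_x\,ds,\\
\kappa_y^2&\le\int_{\tau_y}^t(V\cdot(z+\bar z))_y\,ds\int_{\tau_y}^t\sum_xV_{xy}\chi_x\,ds\le\frac{4w_y}S\int_{\tau_y}^t\sum_xV_{xy}\chi_x\,ds .
\end{align*}
All these intervals lie in $T_t=[t-1/S,t]\cap[0,1]$. By \eqref{rows},
\begin{align*}
\sum_x\frac{\xi_x^2}{\nu_x}\le\frac1S\int_{T_t}\chi\,ds,\qquad
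\sum_y|\alpha_y|\frac{\kappa_y^2}{w_y}\le\frac{16}S\int_{T_t}\chi\,ds .
\end{align*}
Insert these bounds into \eqref{second}. Since $\int_0^1\int_{T_t}\chi\,ds\,dt\le S^{-1}\int_0^1\chi\,dt$ and $|P|$ increases, \eqref{var} follows.

\medskip\noindent\textbf{(Step 3)} Fix $u\in[\beta,1]^{\X_0}$ with $u_0=1$. We show that
\begin{align}
\E\Big[f(P(1))-\frac{|P(1)|}a\Big]\le f(u)+f(P(0))+\frac{2L|u|}a. \label{energy}
\end{align}
Choose $\theta^*_x\in[-L,0]$ with $\eta(\theta_x^*)=u_x$, and set
\begin{align*}
\Phi=f(P)+\frac1a\sum_{x\in\X}\big(D^F(\theta^*_x\|\theta_x)+D^F(\theta^*_x\|\bar\theta_x)\big).
\end{align*}
The derivative of $\Phi$ along the flow is at most
$\langle\nabla f(P),z\rangle-\sum_{x\in\X}(z_x-u_x)\tilde g_x$.
Indeed, if $\theta_x$ rests at an endpoint, then $-\tilde g_x$ points outwards, and $-(z_x-u_x)\tilde g_x\ge0$.

In a correction, $|a\zeta_x/\rho_x|\le20a/(KS)\le1$ by \eqref{unb} and \eqref{KS}. Passing to the nearest point of $[-L,0]$ does not increase $D^F(\theta_x^*\|\cdot)$. By \eqref{taylor} and \eqref{unb}, the corrections of $x$ contribute to $\Gen\Phi$ at most
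\begin{align*}
-(z_x-u_x)(g_x-\tilde g_x)+\frac{az_x}{\rho_x}\E_t\zeta_x^2,
\end{align*}
and $z_x/\rho_x\le\nu_x/K$. By \eqref{mid}, the averaging contributes at most $-S\chi/(4a)$.

Since $z_0=u_0$, we have $\langle\nabla f(P),z\rangle-\sum_{x\in\X}(z_x-u_x)g_x=\langle\nabla f(P),u\rangle$. Adding the three contributions and using \eqref{euler}, we find
\begin{align*}
\Gen\Phi\le f(u)+\frac aK\sum_{x\in\X}\nu_x\E_t\zeta_x^2-\frac S{4a}\chi .
\end{align*}
By \eqref{KS}, $272a/(KS^2)\le S/(4a)$ and $8a/(KS^4)\le1/a$. Thus \eqref{dynkin} and \eqref{var} yield
\begin{align*}
\E\,\Phi|_{t=1}\le\Phi|_{t=0}+f(u)+\frac1a\E|P(1)| .
\end{align*}
Since $\Phi\ge f(P)$ and $D^F(\theta_x^*\|-L)\le Lu_x$, this proves \eqref{energy}.

\medskip\noindent\textbf{(Step 4)} We return to $J$. Let $p^*$ be a maximizer, and put $\lambda^*=e^{C-c}\in[1/(na),1/a]$. By \eqref{par1},
\begin{align}
n\beta\le n\beta(c+\|b\|_\infty)\le\lambda^*/a. \label{small}
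\end{align}
Take $u_0=1$ and $u_x=\lambda^*p^*_x+\beta$ for $x\in\X$. Then $u\in[\beta,1]^{\X_0}$ and $|u|\le2\lambda^*$. At the unit vectors, $f(\e_0)=0$ and $f(\e_x)=c-b_x$. Writing the coordinate $0$ first, we also have $f(1,\lambda^*p^*)=-\phi(1+\lambda^*)\le-\lambda^*$. Subadditivity and \eqref{small} give $f(P(0))\le\lambda^*/a$ and $f(u)\le-\lambda^*+\lambda^*/a$. Hence the right side of \eqref{energy} is at most
\begin{align}
-\lambda^*\Big(1-\frac{4L+2}a\Big). \label{upper}
\end{align}

For the left side, write $P(1)=(1+\beta)(1,sp)$, where $s>0$ and $p$ is the output. Put $\lambda=e^{J(p)+1/a-c}\le2/a\le1/2$. By \eqref{f},
\begin{align*}
\frac{f(P(1))-|P(1)|/a}{1+\beta}=s\log\frac s\lambda-\phi(1+s)\ge\log(1-\lambda)\ge-\frac\lambda{1-2/a}.
\end{align*}
The first inequality holds because the difference of its two sides is $1+s$ times the divergence of $(s,1)/(1+s)$ from $(\lambda,1-\lambda)$. We compare this with \eqref{upper} and use $\lambda/\lambda^*=e^{1/a}e^{J(p)-C}$. When $a\ge5L$, the result is
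\begin{align*}
\E\,e^{J(p)-C}\ge\frac{e^{-1/a}(1-2/a)}{1+\beta}\Big(1-\frac{4L+2}a\Big)\ge1-\frac{4L+6}a\ge1-\frac{5L}a,
\end{align*}
since $\beta\le1/a$ and $L\ge6$. When $a<5L$, the theorem is trivial. \qed

\section{Proof of Theorem \ref{T3}}\label{AppB}
\noindent\textbf{(Step 1)} Let $\ell$ be a nonzero linear form on $\mathbb R^{\X_0}$ with nonnegative coefficients. We show that
\begin{align}
\int_0^1\frac{\ell(z)}{\ell(P)}\,dt\le L,\qquad\E\int_0^1\frac{\ell(\bar z)}{\ell(P)}\,dt\le2L+2. \label{amort}
\end{align}
The first integral equals $\log\big(\ell(P(1))/\ell(P(0))\big)\le\log((1+\beta)/\beta)\le L$. For the second, put $R=\ell(\bar z-\e_0)/\ell(P)\ge0$. Initially $R\le1$. The flow does not increase $R$, and corrections do not change it. By convexity of $\eta$, an averaging replaces $\bar z$ by a vector that is at most $(z+\bar z)/2$. Hence
\begin{align*}
\Gen R\le\frac S2\Big(\frac{\ell(z)}{\ell(P)}-R\Big),
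\end{align*}
and \eqref{dynkin} gives $\E\int_0^1R\,dt\le L+2$. Since $\ell(\e_0)\le\ell(z)$, the second bound follows.

\medskip\noindent\textbf{(Step 2)} We count the events. The expected number of averagings is $S$. The counts of refreshes below exclude those made at the start or during an averaging.

We have $\hat z_x\le2z_x$ and $P_x\le2\nu_x$. By \eqref{amort} with $\ell(P)=P_x$, the expected number of corrections of $x$ is $\E\int_0^1\rho_x\,dt\le K(1+4L)$. Each refresh of $x$ ends an interval over which $(\hat z_x+\bar z_x)/\nu_x+1$ has integral $1/S$, and these intervals are disjoint. Their expected number is therefore at most
\begin{align*}
S\,\E\int_0^1\Big(\frac{4z_x+2\bar z_x}{P_x}+1\Big)dt=O(SL).
\end{align*}

If $y$ is refreshed by its first condition, then $q_y\ge(V\cdot\nu)_y\ge(1+1/S)w_y$. Since $q_y$ increases, in total by a factor of at most $e^L$, this happens $O(SL)$ times. A refresh by the second condition ends an interval over which $(V\cdot\bar z)_y/w_y+1$ has integral $1/S$. We have $q_y\le4w_y$ by \eqref{inv2}. Thus \eqref{amort} with $\ell(P)=(V\cdot P)_y$ bounds the expected number of these refreshes by $O(SL)$.

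\medskip\noindent\textbf{(Step 3)} We describe how the flow is followed. A \emph{restart} of $x$ is the initialization, an averaging, a correction of $x$, or a refresh of some $y$ with $V_{xy}>0$. Between two restarts, $\tilde g_x$ is an affine function of $t$, and we store its two coefficients. It changes sign at most once, so $\theta_x$ is monotone on each of at most two intervals. Cut these intervals at the times when $\theta_x$ arrives at an integer. This gives $O(L)$ pieces, whose endpoints solve linear or quadratic equations. Inside each piece, $\hat z_x$ is constant, $\theta_x$ and $z_x$ are polynomials of degree at most two, and $P_x$ is a polynomial of degree at most three. We store the polynomials of the current piece, so that each of these values is available in $O(1)$ operations.

A priority queue holds the next averaging time, the time limit of each output, and three times for each input: the end of its piece, its next refresh, and its next correction. While $\hat z_x$, $\bar z_x$, and $\nu_x$ are constant, the refresh time solves a linear equation, and the waiting time for a correction is exponential with rate $\rho_x$. We recompute the three times at the start of each piece and at each refresh of $x$. Redrawing the exponential waiting time does not alter the law of the process. Input $0$ needs only its refresh time. A queue operation costs $O(\log N)$. Hence a restart, together with all pieces up to the next restart, costs $O(L\log N)$.

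\medskip\noindent\textbf{(Step 4)} We describe the other operations. For each $y$ we store $(V\cdot\bar z)_y$ and $\sum_xV_{xy}(\nu_x-t_x\bar z_x)$, which determine $(V\cdot\tilde P)_y$ at any time. We also store a binary tree of partial sums with leaves $V_{xy}\nu_x$ over the nonzero entries of column $y$. Its root is $(V\cdot\nu)_y$.

A refresh of $x$ updates these data, and tests the first output condition, for each $y$ with $V_{xy}>0$. It costs $O(\log N)$ per nonzero entry of the row. A refresh of $y$ computes $q_y$ from its column and updates the coefficients of each affected $\tilde g_x$. Its cost is dominated by one restart per nonzero entry of the column. An averaging, or the initialization, rebuilds everything at cost $O(N\log N)$ plus $n$ restarts.

In Algorithm \ref{A1}, we draw $y$ by binary search in the precomputed partial sums of row $x$. To draw $x'$, keep $y$ and $\sigma$ fixed, propose $x'$ from the tree with probability proportional to $V_{x'y}\nu_{x'}$, and accept it with probability $P^\sigma_{x'}/(2\nu_{x'})$. By \eqref{inv1}, this number lies in $[1/2,1]$. The accepted index has the required law, and Algorithm \ref{A1} has expected cost $O(\log N)$ in every state.

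By Step 2, the expected number of restarts is $O((SN+Kn)L)$, and the input refreshes have expected total cost $O(SNL\log N)$. The whole algorithm therefore has expected cost $O((SN+Kn)L^2\log N)$. Finally, \eqref{par2} gives $SN+Kn=O(N+a^{1/2}N^{3/4}n^{1/4})$. \qed

\end{document}
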